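\documentclass[a4paper]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\numberwithin{equation}{section}

\title{Short Proofs of Generalization via Stability\\ for Nonconvex and Nonsmooth Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei proved that stable algorithms generalize in two measures of stationarity: the gradient of the risk for differentiable losses, and the gradient of its Moreau envelope for weakly convex losses. We derive both theorems, and the high-probability version of the second, from one two-term identity for the generalization gap. The $L^2$ norm of the identity gives the gradient theorem, without the leave-one-out estimate on which earlier proofs are built. Its expectation gives the Moreau envelope theorem. Its expectation with a polynomial weight gives Gaussian moments, and hence the high-probability theorem, without any concentration theorem for stable algorithms. Each proof takes a few lines, needs no additional assumption, and yields a stronger bound than the original.
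\end{abstract}

\section{Introduction}

On a nonconvex problem, an optimization algorithm usually promises only a nearly stationary point of the empirical risk. One then wants to know whether this point is also nearly stationary for the population risk. Lei~\citep{lei} answered this question with dimension-free bounds based on algorithmic stability. The main result of that paper has a differentiable half and a nonsmooth half. For an algorithm that is $\epsilon$-stable in gradients and trained on $n$ examples, the population and empirical gradients differ by $O(\epsilon+n^{-1/2})$ in expectation~\citep[Theorem~4.4]{lei}. For an $\epsilon$-argument-stable algorithm on a weakly convex problem, the gradients of the two Moreau envelopes differ by $O(\sqrt{\epsilon}+n^{-1/2})$ in expectation~\citep[Theorem~4.6]{lei}, and a weaker bound holds with high probability~\citep[Theorem~4.8]{lei}.

The known proofs use separate tools. The gradient gap is first replaced by a leave-one-out estimate, whose covariances are then bounded by resampling a second time. The Moreau envelope gap is treated through two stability lemmas proved by subdifferential calculus. The high-probability bound rests, in addition, on the concentration theorem of Bousquet, Klochkov and Zhivotovskiy~\citep{bkz}.

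In this paper, we prove all three statements at full strength without these tools. The proofs share one identity, Lemma~\ref{lem:identity}, which comes from centering each training term in its own example. We use it in three ways.

\begin{enumerate}[label=(\alph*),wide,labelindent=0pt]
\item For gradients, we show that the leave-one-out estimate is unnecessary. The centering operators are commuting orthogonal projections. Moving them across an inner product turns each off-diagonal covariance into a pairing of two differences that stability bounds directly. The constant $4$ improves to $2$, and the bound holds in root mean square.
\item For Moreau envelopes, we bound the squared gap by the ordinary generalization gap of one scalar function. An elementary inequality between two minimizers gives both this bound and the stability of that function. The constants improve by a factor $\sqrt2$, again in root mean square.
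\item For the high-probability bound, we multiply that function by a power of the gap and take expectations once more. The result is the moment recursion of a Gaussian variable. This replaces the concentration theorem, and it removes a factor $\sqrt{\log n}$, a term of order $n^{-1/4}$ and a boundedness assumption.
\end{enumerate}

\section{Related Work}

We discuss the closest proofs first, and then the sources of the ideas we use.

\medskip\noindent\textbf{Generalization in Gradients}. Feldman and Vondr\'ak~\citep{fv} obtained the optimal order for the second moment of the scalar generalization gap. They compared it with a leave-one-out estimate and showed that the terms of this estimate are weakly correlated. A compact form of the argument appears in~\citep{bkz}, and Lei~\citep{lei} carried it over to gradients. Chen et al.~\citep{chen} follow the same route for heavy-tailed gradients, and recover Lei's constant $4$. High-probability bounds appear in~\citep{fan,zhu,nn2}. Among these, Nguyen-Cung and Nguyen~\citep{nn2} use the same coordinate projections as we do, and they give an $L^2$ estimate for Hilbert-valued sums of conditionally centered terms. They too pass from the generalization gap to such a sum through the leave-one-out reduction. Our proof removes this step.

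\medskip\noindent\textbf{Generalization in Moreau Envelopes}. Davis and Drusvyatskiy used the envelope gradient to measure stationarity~\citep{dd19} and studied its uniform convergence~\citep{dd22}. The idea of treating the empirical and population proximal points as stable algorithms, and comparing them by strong convexity, is Lei's~\citep{lei}. We keep it, and our proof of the bound in expectation is a condensed form of that argument. Our tail bound follows a different route. The concentration theorem used in~\citep{lei} has recently been sharpened~\citep{nn1,nn2}. The variance-sensitive version in~\citep{nn2} could also be used to reach the order of our tail bound, but its proof involves Hoeffding decompositions, a weak-type estimate and interpolation.

\medskip\noindent\textbf{Tools}. The expectation of our identity is the classical exchange argument~\citep{be,ssss}. The commutation formula in Eq.~\eqref{commute} is the isometry formula of discrete Malliavin calculus~\citep[Theorem~2.9]{dh}, and it is an operator form of the weak correlation found in~\citep{fv}. Lemma~\ref{lem:minimizers} is standard in perturbation analysis~\citep{bs}. Deriving moment recursions from exchangeable pairs is an idea of Chatterjee~\citep{chatterjee}, and the exchange argument was combined with stable weights in~\citep{fv}. That a loss difference is small when the two models are close is also what drives the fast rates in~\citep{kz}. We prove below what we need of all these tools.

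\section{Problem Setup}

Let $z_1,\ldots,z_n,Z$ be independent examples with a common distribution. We call $S=(z_1,\ldots,z_n)$ the training set, and write $S^i$ for $S$ with $z_i$ replaced by $Z$. The pairs $(S,Z)$ and $(S^i,z_i)$ have the same law. For a loss $f(\bw;z)$ with parameter $\bw\in\rbb^d$, the empirical and population risks are
\[
F_S(\bw)=\frac1n\sum_{i=1}^nf(\bw;z_i),\qquad F(\bw)=\ebb_Z[f(\bw;Z)].
\]
An algorithm $A$ may use a random seed, which is independent of the examples and is shared by its runs on different datasets. We write $\ebb_A$ for the expectation over the seed and $\ebb$ for the expectation over everything. As in~\citep{lei}, all maps are taken to be measurable, and $\nabla F(\bw)=\ebb_Z[\nabla f(\bw;Z)]$ for differentiable losses.

\begin{definition}
Let $\rho>0$. A function $\psi:\rbb^d\to\rbb$ is \emph{$\rho$-weakly convex} if $\psi+\frac\rho2\|\cdot\|_2^2$ is convex, and \emph{$\rho$-strongly convex} if $\psi-\frac\rho2\|\cdot\|_2^2$ is convex. The \emph{Moreau envelope} of a $\rho$-weakly convex $\psi$ is
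\[
\psi_{1/(2\rho)}(\bw)=\min_{\bv\in\rbb^d}\big\{\psi(\bv)+\rho\|\bv-\bw\|_2^2\big\}.
\]
\end{definition}

The function in braces is $\rho$-strongly convex. Its unique minimizer $\hat\bw$ is the \emph{proximal point}, and $\nabla\psi_{1/(2\rho)}(\bw)=2\rho(\bw-\hat\bw)$; see~\citep{dd19}. The two quantities to be bounded are
\[
\Gamma_{\rm grad}=\big\|\nabla F(A(S))-\nabla F_S(A(S))\big\|_2,\qquad
\Gamma_{\rm env}=\big\|\nabla F_{1/(2\rho)}(A(S))-\nabla (F_S)_{1/(2\rho)}(A(S))\big\|_2 .
\]
Table~\ref{tab:compare} compares our bounds with the original ones.

\begin{table}[htbp]\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
Quantity & Lei~\citep{lei} & This paper\\\hline
$\ebb[\Gamma_{\rm grad}]$ & $4\epsilon+\sigma/\sqrt n$ & $2\epsilon+\sigma/\sqrt n$\\\hline
$\ebb[\Gamma_{\rm env}]$ & $B$ & $B/\sqrt2$\\\hline
$\Gamma_{\rm env}$, with probability $1-\delta$ & $O\big(B\sqrt{\log n\log(1/\delta)}+(\rho^2\log(1/\delta)/n)^{1/4}\big)$ & $B\sqrt{\log(2/\delta)}$\\\hline
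\end{tabular}
\caption{Bounds on the two gaps. Here $\epsilon$ is the relevant stability parameter, $\sigma^2$ is the gradient variance, $G$ is the Lipschitz constant of the loss, and $B=4G/\sqrt n+\sqrt{32G\epsilon\rho}$.\label{tab:compare}}
\end{table}

\section{Stability and Generalization}

\subsection{An Identity for the Generalization Gap}

Two datasets are \emph{neighbors} if they agree in all but at most one position. We use the stability measures of~\citep{lei}.

\begin{definition}[Uniform Stability]
An algorithm $A$ is \emph{$\epsilon$-uniformly stable in gradients} if
\[
\ebb_A\big[\|\nabla f(A(S);z)-\nabla f(A(S');z)\|_2^2\big]\le\epsilon^2
\]
for all neighbors $S,S'$ and all $z$. It is \emph{$\epsilon$-argument stable} if $\ebb_A[\|A(S)-A(S')\|_2]\le\epsilon$ for all neighbors $S,S'$.
\end{definition}

Let $g(S,z)$ be a scalar or vector function, which may also depend on the seed. Its generalization gap is
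\[
\Delta(g)=\ebb_Z[g(S,Z)]-\frac1n\sum_{i=1}^ng(S,z_i).
\]
For a random variable $X$, put $D_iX=X-\ebb_{z_i}[X]$, where $\ebb_{z_i}$ integrates out $z_i$ and keeps everything else fixed.

\begin{lemma}[Two-term Identity]\label{lem:identity}
Let $X_i=g(S,z_i)$. If $g(S,Z)$ and $X_1,\ldots,X_n$ are integrable, then
\begin{equation}\label{identity}
\Delta(g)=\frac1n\sum_{i=1}^n\ebb_Z\big[g(S,Z)-g(S^i,Z)\big]-\frac1n\sum_{i=1}^nD_iX_i .
\end{equation}
In particular,
\begin{equation}\label{identity-mean}
\ebb[\Delta(g)]=\frac1n\sum_{i=1}^n\ebb\big[g(S,Z)-g(S^i,Z)\big].
\end{equation}
\end{lemma}
\begin{proof}
Renaming the variable of integration gives $D_iX_i=g(S,z_i)-\ebb_Z[g(S^i,Z)]$, which yields Eq.~\eqref{identity}. Each $D_iX_i$ has mean zero, which yields Eq.~\eqref{identity-mean}.
\end{proof}

\subsection{Generalization Bounds}

We begin with gradients. The following theorem is proved in Section~\ref{sec:proof-grad}.

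\begin{theorem}[Generalization in Gradients]\label{thm:grad}
Suppose that $f(\cdot;z)$ is differentiable for every $z$ and that $A$ is $\epsilon$-uniformly stable in gradients. Put $\sigma^2=\ebb\big[\|\nabla f(A(S);Z)-\nabla F(A(S))\|_2^2\big]$. Then
\[
\ebb[\Gamma_{\rm grad}]\le\big(\ebb[\Gamma_{\rm grad}^2]\big)^{1/2}\le2\epsilon+\frac{\sigma}{\sqrt n}.
\]
\end{theorem}

\begin{remark}
The number $\sigma^2$ is the expected variance in~\citep[Theorem~4.4]{lei}, so that theorem follows. Its original proof uses two extra copies of the training set, a three-term decomposition, leave-one-out variables, datasets with two replaced examples, and three orthogonality relations. Ours uses one extra example and one commutation. No dataset has more than one example replaced.
\end{remark}

We turn to weakly convex problems. The next two theorems are proved in Section~\ref{sec:proof-env}.

\begin{theorem}[Generalization in Moreau Envelopes]\label{thm:env}
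Suppose that $f(\cdot;z)$ is $G$-Lipschitz for every $z$, that $F$ and all $F_S$ are $\rho$-weakly convex, and that $A$ is $\epsilon$-argument stable. Then
\[
\ebb[\Gamma_{\rm env}^2]\le s^2:=\frac{8G^2}{n}+16G\epsilon\rho .
\]
In particular, $\ebb[\Gamma_{\rm env}]\le\frac1{\sqrt2}\big(4G/\sqrt n+\sqrt{32G\epsilon\rho}\big)$.
\end{theorem}

\begin{theorem}[High-probability Bound]\label{thm:tail}
In the setting of Theorem~\ref{thm:env}, suppose that $\|A(S)-A(S')\|_2\le\epsilon$ almost surely for all neighbors $S,S'$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Gamma_{\rm env}\le s\sqrt{2\log(2/\delta)}\le\Big(\frac{4G}{\sqrt n}+\sqrt{32G\epsilon\rho}\Big)\sqrt{\log(2/\delta)} .
\]
\end{theorem}

\begin{remark}
These results imply~\citep[Theorems~4.6 and~4.8]{lei}. In the latter, logarithms are read as being at least $1$, as in the bound of~\citep{bkz} from which it is derived. That theorem also assumes $f(A(S);z)=O(1)$. This assumption and the term of order $n^{-1/4}$ arise because the losses at the two proximal points are concentrated separately. We work only with their difference, which is small whenever $\Gamma_{\rm env}$ is small.
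\end{remark}

\section{Conclusions}

The connections between stability and stationarity in~\citep{lei} all follow from Eq.~\eqref{identity}, by taking an $L^2$ norm, an expectation or a weighted expectation. The applications in that paper to stochastic gradient descent and its variants use only the statements of these connections, so they carry over unchanged. Our tail bound relies on the strong convexity of the proximal problem. We do not know an equally short proof of the tail bounds for $\Gamma_{\rm grad}$ in~\citep{nn2}.

\appendix

\section{Proofs on Stability and Generalization}

\subsection{Proof of Theorem~\ref{thm:grad}}\label{sec:proof-grad}

We work in the Hilbert space of square-integrable $\rbb^d$-valued functions of $S$, $Z$ and the seed, with $\langle X,Y\rangle_{L^2}=\ebb[\langle X,Y\rangle]$. Each $\ebb_{z_i}$ is a conditional expectation, and these operators commute by Fubini's theorem. Hence $D_1,\ldots,D_n$ are commuting orthogonal projections.

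\medskip\noindent\textbf{Intuition}. The term $D_iX_i$ need not be small, because it varies the example at which the gradient is evaluated. For $j\ne i$ the term $D_jX_i$ is small, because it varies only the training set. In a covariance, the two projections can trade places.

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $g(S,z)=\nabla f(A(S);z)$, $X_i=g(S,z_i)$ and $m(S)=\ebb_Z[g(S,Z)]$, so that $\Gamma_{\rm grad}=\|\Delta(g)\|_2$. We may assume that $\sigma<\infty$ and that these variables are square-integrable.\footnote{Fix a dataset $S_0$ and subtract $m(S_0)$, which depends only on the seed, from $g$. This changes neither $\Delta(g)$, nor $\sigma$, nor the stability bound. Afterwards $\|m(S)\|_{L^2}\le n\epsilon$ by $n$ applications of stability, and so $g(S,Z)$ and $X_i$ have norm at most $\sigma+(n+1)\epsilon$.} We always apply stability with the examples fixed, and then integrate over them.

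For $j\ne i$ we have $D_jX_i=\ebb_Z[g(S,z_i)-g(S^j,z_i)]$, so $\|D_jX_i\|_{L^2}\le\epsilon$ by Jensen's inequality and stability. For $j=i$, note that $D_i$ is a contraction and annihilates $m(S^i)$, which does not involve $z_i$. Since $(S^i,z_i)$ has the law of $(S,Z)$,
\[
\|D_iX_i\|_{L^2}\le\|X_i-m(S^i)\|_{L^2}\le\|g(S,z_i)-g(S^i,z_i)\|_{L^2}+\|g(S^i,z_i)-m(S^i)\|_{L^2}\le\epsilon+\sigma .
\]
The operators $D_i$ are self-adjoint and commute. Therefore, by the Cauchy--Schwarz inequality,
\begin{equation}\label{commute}
\begin{aligned}
\Big\|\sum_{i}D_iX_i\Big\|_{L^2}^2&=\sum_{i,j}\langle D_iX_i,D_jX_j\rangle_{L^2}=\sum_{i,j}\langle D_jX_i,D_iX_j\rangle_{L^2}\\
&\le n(n-1)\epsilon^2+n(\epsilon+\sigma)^2\le\big(n\epsilon+\sqrt n\,\sigma\big)^2 .
\end{aligned}
\end{equation}
Thus the second average in Eq.~\eqref{identity} has $L^2$ norm at most $\epsilon+\sigma/\sqrt n$. The first has $L^2$ norm at most $\epsilon$, again by Jensen's inequality and stability. Adding the two bounds proves the theorem.
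\end{proof}

\subsection{Proofs of Theorem~\ref{thm:env} and Theorem~\ref{thm:tail}}\label{sec:proof-env}

\noindent\textbf{Intuition}. Let $r$ be the distance between the two proximal points and $h$ the difference of their losses. Strong convexity gives $\rho r^2\le\Delta(h)$, so Eq.~\eqref{identity-mean} bounds $\ebb[r^2]$. Since $r$ does not depend on the test example, we also have $\rho r^{k+2}\le\Delta(r^kh)$, and the same equation bounds every higher moment.

\begin{lemma}\label{lem:minimizers}
Let $\phi,\psi:\rbb^d\to\rbb$ be $\rho$-strongly convex, with minimizers $\bu$ and $\bv$ respectively. Then
\[
\rho\|\bu-\bv\|_2^2\le(\psi-\phi)(\bu)-(\psi-\phi)(\bv).
\]
In particular, $\|\bu-\bv\|_2\le K/\rho$ if $\psi-\phi$ is $K$-Lipschitz.
\end{lemma}
\begin{proof}
For $t\in(0,1)$ we have
\[
\phi(\bu)\le\phi\big((1-t)\bu+t\bv\big)\le(1-t)\phi(\bu)+t\phi(\bv)-\tfrac\rho2t(1-t)\|\bu-\bv\|_2^2 .
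\]
Subtracting $\phi(\bu)$, dividing by $t$ and letting $t\to0$ gives $\frac\rho2\|\bu-\bv\|_2^2\le\phi(\bv)-\phi(\bu)$. Likewise $\frac\rho2\|\bu-\bv\|_2^2\le\psi(\bu)-\psi(\bv)$. Add the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Let $\bu_S$ and $\bv_S$ minimize the $\rho$-strongly convex functions
\[
\phi_S=F_S+\rho\|\cdot-A(S)\|_2^2\qquad\text{and}\qquad\psi_S=F+\rho\|\cdot-A(S)\|_2^2 .
\]
Put $r_S=\|\bu_S-\bv_S\|_2$ and $h(S,z)=f(\bu_S;z)-f(\bv_S;z)$. Then $\Gamma_{\rm env}=2\rho r_S$ and $|h(S,z)|\le Gr_S$. Since $\psi_S-\phi_S=F-F_S$, Lemma~\ref{lem:minimizers} gives
\begin{equation}\label{reduction}
\rho r_S^2\le\Delta(h).
\end{equation}
In particular $r_S\le2G/\rho$, so $r_S$ and $h$ are bounded.

The function $\psi_S-\psi_{S^i}$ is affine with Lipschitz constant $2\rho\|A(S)-A(S^i)\|_2$. The function $\phi_S-\phi_{S^i}$ is the same affine function plus $F_S-F_{S^i}$, which is $(2G/n)$-Lipschitz. So the lemma also gives
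\begin{equation}\label{movement}
\|\bu_S-\bu_{S^i}\|_2+\|\bv_S-\bv_{S^i}\|_2\le\frac{2G}{n\rho}+4\|A(S)-A(S^i)\|_2 .
\end{equation}
The right-hand side has mean at most $\beta:=2G/(n\rho)+4\epsilon$. By Eqs.~\eqref{reduction} and~\eqref{identity-mean} and the Lipschitz continuity of the loss,
\[
\rho\,\ebb[r_S^2]\le\frac1n\sum_{i=1}^n\ebb\big[h(S,Z)-h(S^i,Z)\big]\le G\beta .
\]
Hence $\ebb[\Gamma_{\rm env}^2]\le4\rho G\beta=s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Fix $i$ and an integer $k\ge0$. Abbreviate $r=r_S$, $r'=r_{S^i}$, $y=h(S,Z)$ and $y'=h(S^i,Z)$. The right-hand side of Eq.~\eqref{movement} is now at most $\beta$ almost surely, so
\[
|r-r'|\le\beta,\qquad|y-y'|\le G\beta,\qquad|y|\le Gr,\qquad|y'|\le Gr' .
\]
If $r\ge r'$, then factoring $r-r'$ out of $r^k-(r')^k$ gives (with $0^0=1$)
\[
|r^ky-(r')^ky'|\le G\beta r^k+Gr'\big(r^k-(r')^k\big)\le G\beta\sum_{l=0}^kr^l(r')^{k-l}.
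\]
By symmetry, the final bound also holds if $r<r'$. Since $r$ and $r'$ have the same law, H\"older's inequality bounds the mean of each summand by $\ebb[r^k]$. Now multiply Eq.~\eqref{reduction} by $r_S^k$ and apply Eq.~\eqref{identity-mean} to $g(S,z)=r_S^kh(S,z)$. This gives $\rho\,\ebb[r^{k+2}]\le(k+1)G\beta\,\ebb[r^k]$, that is,
\[
\ebb[\Gamma_{\rm env}^{k+2}]\le(k+1)s^2\,\ebb[\Gamma_{\rm env}^k].
\]
By induction, $\ebb[\Gamma_{\rm env}^{2k}]\le s^{2k}(2k)!/(2^kk!)$ for all $k\ge0$. Summing the power series yields $\ebb[\cosh(\lambda\Gamma_{\rm env})]\le e^{\lambda^2s^2/2}$. For $t>0$, Markov's inequality with $\lambda=t/s^2$ then gives
\[
\Pr\{\Gamma_{\rm env}\ge t\}\le2e^{-\lambda t+\lambda^2s^2/2}=2e^{-t^2/(2s^2)} .
\]
Take $t=s\sqrt{2\log(2/\delta)}$.
\end{proof}

\end{document}
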